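# Stabilisation Results for the Node-and-Edge k-Partition Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairbrother and Letchford obtained the node-and-edge polytope of the *k-partition problem* by giving the graph one dummy node per cluster. We ask whether, for a fixed graph on $n$ nodes, further dummy nodes keep producing new kinds of facet. They do not. The facets that involve edge variables, taken over all $k$, fall into finitely many classes up to permuting and duplicating clusters.

For $k>(n+2)2^n$, every such facet is lifted from a facet with one cluster fewer. This is tight up to a polynomial factor for complete graphs and for certain planar graphs, which have facets with doubly exponential coefficients. For $k>n!+(n+2)2^n$, every such facet arises by duplicating a cluster. For complete graphs this is tight up to a factor $1+O(1/n)$, as we show with a new family of facets.

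**Keywords:** graph partitioning; polyhedral combinatorics; lifting; symmetric polytopes.

## 1 Introduction

In the *k-partition problem* (k-PP), the nodes of an edge-weighted graph $G$ are to be distributed among at most $k$ clusters, so that the total weight of the edges inside clusters is as small as possible. Chopra and Rao [3] gave one 0-1 formulation with edge variables only, and another with both node and edge variables. We write $P^{xy}(G,k)$ for the polytope of the latter. Fairbrother and Letchford [9] linked the two formulations by attaching $k$ *dummy* nodes to $G$, so that the node variables become the variables of the new edges.

For a graph on $n$ nodes, the edge-only polytope stops changing at $k=n$. The node-and-edge polytope does not, since every cluster brings another dummy node. Yet the facet-defining families discussed in [9] make little use of this freedom: each of them treats the dummy nodes in at most two different ways. This suggests a question that does not seem to have been asked. *How many clusters can a facet on $n$ nodes tell apart, and do new kinds of facet appear for ever as $k$ grows?* Large values of $k$ are relevant here, because the $n$ nodes may be just the support of an inequality in a much larger graph (Lemma 1).

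We prove the following, for facets that involve edge variables.

- For every graph, there are finitely many classes of facets up to permuting and duplicating clusters. The number of facets is asymptotic to $Ck^d\lambda^k$ as $k\to\infty$, for some integer $\lambda\le n!$.
- For the complete graph, three quantities equal $(1+O(1/n))\,n!$. They are the largest number of clusters that a facet tells apart, the last $k$ with a facet not obtained by duplication, and the growth rate $\lambda$.
- For the complete graph, and for a planar graph with $2n-2$ edges, the last $k$ with a facet not obtained by lifting is $2^n$ up to polynomial factors. The same is true of the logarithm of the largest ratio between non-zero edge coefficients of a facet.

Section 2 reviews the literature. Section 3 proves the upper bounds, and Section 4 shows how sharp they are. Section 5 lists some open problems. Two longer proofs are in the appendices.

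Throughout, $G=(V,E)$ has $n$ nodes and $m\ge1$ edges, and $k\ge 2$. The complete graph is $K_n=(V_n,E_n)$. For $B\subseteq V$, we let $E(B)$ be the set of edges with both ends in $B$. For a vector $p$ and a set $B$ of its indices, $p(B)$ means $\sum_{i\in B}p_i$.

## 2 Literature Review

### 2.1 The node-and-edge polytope

A *solution* is a map $\sigma:V\to K=\{1,\dots,k\}$. Its *blocks* are the non-empty sets $\sigma^{-1}(c)$. It is encoded by setting $x_{vc}=1$ if $\sigma(v)=c$, setting $y_{uv}=1$ if $\{u,v\}\in E$ and $\sigma(u)=\sigma(v)$, and setting all other variables to zero. The polytope $P^{xy}(G,k)$ is the convex hull of these points. They satisfy

$$\sum_{c\in K}x_{vc}=1\qquad(v\in V).\tag{1}$$

These equations define the affine hull. Indeed, moving the two ends of an edge independently between two clusters shows that the edge has coefficient zero in any valid equation. The projection onto $x$ is a product of simplices, so the remaining terms come from (1).

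Chopra and Rao [3] found several families of facets, including

$$y_{uv}\ge x_{uc}+x_{vc}-1\tag{2}$$

and the clique, cycle, odd wheel and odd cycle inequalities. See [4] for further edge-only inequalities. The *projected clique* and *weighted clique* facets were added in [9].

### 2.2 Lifting and finiteness results

Lifting theorems that add *nodes* are standard for partitioning polytopes (e.g., [2]). Lifting theorems that duplicate *labels* were proved by Koster *et al.* [10] for partial constraint satisfaction, and by Pironio [12] for Bell polytopes. In those settings there is a variable for every pair of labels, and duplication preserves validity. Here it need not: duplicating cluster $c$ in (2) gives an invalid inequality.

The closest finiteness results that we know of are the following two.

- Eriksson *et al.* [8] consider the marginal cone of $p\times q\times r$ tables. By a pigeonhole argument, they show that for fixed $p$ and $q$ all facets come from a bounded $r$. Three-way transportation polytopes become universal once two of the sizes may grow [5]. In our setting the label sets of *all* nodes grow together.
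- Le and Römer [11] consider stabilising chains of cones in the non-negative orthant that are invariant under all coordinate permutations. They show that generators of the dual cones are obtained by repeating a largest entry. Their observation that only the smallest entries matter has a counterpart in our "anchors". In our case, however, the group permutes whole vectors of variables and fixes the $y$ variables.

We will use the following result of Elbassioni *et al.* [7]; see also Derks and Kuipers [6].

**Fact 1.** *A polyhedron $\{p\in\mathbb R^n: Mp\le r\}$, with $M$ a 0-1 matrix and $r$ real, has at most $n!$ vertices.*

## 3 The Stabilisation Results

### 3.1 Columns, lifting and cloning

Let $x_c=(x_{vc})_{v\in V}$. We write inequalities in the form

$$\sum_{c\in K}a_c^Tx_c+b^Ty\ \ge\ \gamma,\tag{3}$$

and call $a_c\in\mathbb R^V$ the *column* of cluster $c$. In the language of [9], it lists the coefficients of the edges at the $c$th dummy node. The inequality is *non-trivial* if $b\neq0$. Any other facet is defined by a bound $x_{vc}\ge0$.

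A facet determines (3) up to positive scaling and the addition of one vector to all columns, with the matching change in $\gamma$. In particular, it determines which columns are equal.

As in [9], a *root* is a solution that satisfies (3) at equality. A valid non-trivial inequality defines a facet if and only if every equation satisfied by all roots is a linear combination of (1) and (3), the latter read as an equation. We will often use this consequence:

> **(∗)** If all roots of a non-trivial facet satisfy an equation with no $y$ terms, then all columns of that equation are equal.

To *delete* a cluster is to drop its term from (3).

**Definition 1.** *A non-trivial facet of $P^{xy}(G,k)$, with $k\ge3$, is* lifted *if deleting some cluster leaves a facet of $P^{xy}(G,k-1)$. It is* cloned *if this holds for a cluster whose column equals that of another cluster. For $k=2$, no facet is lifted or cloned. We let $k_{\rm lift}(G)$ and $k_{\rm clone}(G)$ be the supremum of those $k$ for which some non-trivial facet is not lifted, respectively not cloned.*

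The first lemma shows that our results apply to any inequality supported on $n$ nodes, however large the surrounding graph is.

**Lemma 1.** *Let $G$ be an induced subgraph of $G'$. A non-trivial inequality in the variables of $G$ defines a facet of $P^{xy}(G,k)$ if and only if it defines a facet of $P^{xy}(G',k)$.*

**Proof.** Validity is the same for both graphs. An equation satisfied by all roots in $G$ is satisfied by all roots in $G'$, which gives the "if" part.

For the converse, we may assume that $G'$ has one extra node $z$. Suppose that $\alpha^Tx+\beta^Ty$ is constant on the roots in $G'$, and put $\beta_{zv}=0$ for non-edges. Node $z$ can be placed in any cluster. So, at each root in $G$, the quantity $\alpha_{zc}+\sum_{v\in V}\beta_{zv}x_{vc}$ does not depend on $c$. By (1), its sum over $c$ does not depend on the root. It therefore equals a constant $\eta$.

By (∗), all $\beta_{zv}$ vanish, and hence $\alpha_{zc}=\eta$ for all $c$. Subtracting $\eta$ times equation (1) for $z$ leaves an equation in the variables of $G$. That equation is a combination of (1) and (3). □

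### 3.2 Anchors

In this subsection and the next, $k\ge n$ and (3) defines a non-trivial facet.

For each non-empty $B\subseteq V$, let $R(B)$ consist of the $n$ clusters with the smallest values of $a_c(B)$, with ties broken in favour of smaller indices. The members of $A=\bigcup_BR(B)$ are called *anchors*. Note that $n\le|A|\le n(2^n-1)$.

For $U\subseteq V$, the *cost* of a map $U\to K$ is the sum, over its blocks $B$, of $a_c(B)+b(E(B))$, where $c$ is the cluster of $B$. For $U=V$, this is the left-hand side of (3). Let $\mu(U)$ be the least cost of such a map.

**Exchange step.** Suppose that a block $B$ lies in a non-anchor cluster. There are at most $n-1$ other blocks, so some cluster in $R(B)$ is empty. Moving $B$ there does not change the blocks and does not increase the cost.

By repeating this step, we see that $\mu(U)$ is attained by a map $\sigma_U:U\to A$. For a non-anchor $c$, let $\sigma_{B,c}$ be the solution that puts $B$ in cluster $c$ and agrees with $\sigma_{V\setminus B}$ elsewhere. Define

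$$t(B)=\gamma-b(E(B))-\mu(V\setminus B),$$

$$L=\{p\in\mathbb R^V:\ p(B)\ge t(B)\ \text{ for all }\emptyset\ne B\subseteq V\},$$

and let $\mathcal T_c$ be the family of non-empty sets $B$ with $a_c(B)=t(B)$. The point of this construction is that $L$ is the same for all non-anchors.

**Lemma 2.** *Let $c$ be a non-anchor.*

*(a) If $B\in\mathcal T_c$, then $\sigma_{B,c}$ is a root. If some root has block $B$ in cluster $c$, then $B\in\mathcal T_c$.*

*(b) The incidence vectors of the sets in $\mathcal T_c$ span $\mathbb R^V$, and $a_c$ is a vertex of $L$.*

**Proof.** The cost of $\sigma_{B,c}$ is $\gamma+a_c(B)-t(B)$, and no solution with block $B$ in cluster $c$ costs less. Together with the validity of (3), this gives $a_c\in L$ and part (a).

Now suppose that $p(B)=0$ for all $B\in\mathcal T_c$. By (a), all roots satisfy $p^Tx_c=0$. So $p=0$ by (∗), and (b) follows. □

By Fact 1, applied to $-L$, the non-anchors have at most $n!$ distinct columns between them.

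### 3.3 Deleting and cloning clusters

**Proposition 1.** *There is a set $K_0$ with $A\subseteq K_0\subseteq K$ and $|K_0|\le(n+2)2^n$, such that deleting any set of clusters outside $K_0$ leaves a facet-defining inequality. The clusters in $K_0\setminus A$ can be taken to have distinct columns.*

**Proof.** Let $\mathcal B$ be the union of the families $\mathcal T_c$ over all non-anchors. For each non-anchor $c$, consider the linear space

$$Z_c=\{\tau\in\mathbb R^{\mathcal B}:\ \text{some }p\in\mathbb R^V\text{ has }p(B)=\tau(B)\text{ for all }B\in\mathcal T_c\}.$$

For each $B\in\mathcal B$, select a non-anchor $c(B)$ with $B\in\mathcal T_{c(B)}$. Also select at most $|\mathcal B|$ non-anchors whose spaces $Z_c$ have the same intersection as all of the $Z_c$. This is possible because the ambient dimension is $|\mathcal B|$. Let $K_0$ consist of the anchors and the selected clusters. Since $|\mathcal B|<2^n$, the size bound holds. Both $\mathcal T_c$ and $Z_c$ depend only on $a_c$, so we never need two selected clusters with the same column.

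Let $K_0\subseteq K'\subseteq K$. Deleting the clusters outside $K'$ leaves a valid inequality, whose roots are the roots of (3) that use only $K'$. Suppose that these all satisfy

$$\sum_{c\in K'}\alpha_c^Tx_c+\beta^Ty=\delta.\tag{4}$$

Put $\tau(B)=\alpha_{c(B)}(B)$ for $B\in\mathcal B$. If $c\in K'\setminus A$ and $B\in\mathcal T_c$, then comparing the roots $\sigma_{B,c}$ and $\sigma_{B,c(B)}$ gives $\alpha_c(B)=\tau(B)$. So $\tau\in Z_c$ for every selected $c$, and hence for every non-anchor. We can therefore extend (4) by giving columns to the deleted clusters, in such a way that

$$\alpha_c(B)=\tau(B)\qquad(c\notin A,\ B\in\mathcal T_c).$$

We claim that every root $\sigma$ of (3) satisfies the extended equation. Apply exchange steps to $\sigma$ until a solution $\sigma'$ is reached that uses only anchors. By validity, no step changes the cost. So $\sigma'$ is a root, and it satisfies (4).

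Consider a block $B$ that was moved from a non-anchor $c$ to an anchor $r$. Then $B\in\mathcal T_c$, and

$$a_r(B)=a_c(B)=t(B)=a_{c(B)}(B).$$

Cluster $c(B)$ is empty in $\sigma'$. So moving $B$ from $r$ to $c(B)$ in $\sigma'$ gives another root that uses only $K'$. Hence $\alpha_r(B)=\tau(B)=\alpha_c(B)$. The extended left-hand side thus has the same value at $\sigma$ and at $\sigma'$, which proves the claim.

Since (3) defines a facet, the extended equation is a combination of (1) and (3). Dropping the deleted clusters, we obtain the corresponding statement for (4). □

**Proposition 2.** *Adding a new cluster with the same column as a non-anchor gives a facet of $P^{xy}(G,k+1)$.*

**Proof.** Let cluster $k+1$ copy the non-anchor $c$. The sets $R(B)$ are unchanged, so exchange steps turn any solution into one that uses only anchors and costs no more. The new inequality is therefore valid.

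Take an equation satisfied by all of its roots. With cluster $k+1$ dropped, the equation holds for the roots of (3), and so it is a combination of (1) and (3). Subtract the same combination of their versions with $k+1$ clusters. What remains has the form $p^Tx_{k+1}=0$.

For each $B\in\mathcal T_c$, moving $B$ to cluster $k+1$ in $\sigma_{B,c}$ gives a root, so $p(B)=0$. By Lemma 2(b), $p=0$. □

### 3.4 The main theorems

**Theorem 1.** *For every graph $G$ on $n$ nodes with at least one edge:*

*(a) for every $k$, each non-trivial facet of $P^{xy}(G,k)$ has at most $n!+n2^n$ distinct columns;*

*(b) $k_{\rm lift}(G)\le(n+2)2^n$;*

*(c) $k_{\rm clone}(G)\le n!+(n+2)2^n$.*

**Proof.** Part (a) is obvious for $k<n$. Otherwise it follows from Lemma 2(b), Fact 1 and the bound on $|A|$. Part (b) follows from Proposition 1.

If $k>n!+(n+2)2^n$, then more than $n!$ clusters lie outside $K_0$. Two of them have the same column, and either can be deleted. This proves (c). □

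We now make precise the sense in which there are finitely many classes of facets. Normalise a non-trivial inequality so that $\|b\|_1=1$ and $\min_ca_{vc}=0$ for all $v$. Each non-trivial facet has exactly one normalised inequality. Its *signature* consists of $b$, $\gamma$ and the set of distinct columns, each marked with the smaller of its multiplicity and $n+1$. Columns marked $n+1$ are called *free*. The signature does not record $k$ or the order of the clusters.

**Theorem 2.** *For every graph $G$ on $n$ nodes with at least one edge, there is a finite list of signatures with the following property. For every $k\ge2$, a normalised inequality defines a non-trivial facet of $P^{xy}(G,k)$ if and only if its signature is on the list.*

*Moreover, there are a real $C>0$ and integers $d\ge0$ and $1\le\lambda(G)\le n!$, depending only on $G$, such that the number of non-trivial facets is $(C+o(1))\,k^d\lambda(G)^k$ as $k\to\infty$.*

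**Proof.** By the tie-breaking rule, at most $n$ copies of any column are anchors. So a free column of a facet belongs to some non-anchor. It is thus a vertex of $L$, and by Proposition 2 its multiplicity can be increased.

If the multiplicity is at least $n+2$, then two copies are non-anchors. At least one of them lies outside $K_0$, and by Proposition 1 it can be deleted. These operations, and permutations of the clusters, preserve the normalisation. Hence whether an inequality defines a facet depends only on its signature.

By Theorem 1(a), the signature of any facet is also that of a facet with $k\le(n+1)(n!+n2^n)$. There are only finitely many such facets, so the list is finite.

Consider a signature on the list with $\lambda$ free columns, whose other columns have total multiplicity $d$. We have $\lambda\le n!$ by Fact 1. If $\lambda=0$, the signature occurs for only one value of $k$. If $\lambda\ge1$, its facets are obtained by choosing the $d$ clusters that receive the non-free columns, arranging those columns, and distributing the free columns among the remaining clusters, each at least $n+1$ times. The number of ways of doing this is asymptotic to a positive constant times $k^d\lambda^k$.

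Since $m\ge1$, non-trivial facets exist for every $k$, so some signature has $\lambda\ge1$. Summing over the list completes the proof. □

## 4 Sharpness of the Bounds

### 4.1 Permutation inequalities

Let $n\ge3$ and fix a node $h\in V_n$. Let $\Lambda$ consist of the vectors $p\in\mathbb Z^{V_n}$ of the following two types:

1. the entries of $p$ are $0,1,\dots,n-1$ in some order, and $1\le p_h\le n-2$;
2. $p_h=n$, and the other entries are $0,1,\dots,n-3$ and a second copy of $n-3$, in some order.

Then

$$|\Lambda|=(n-2)(n-1)!+\tfrac12(n-1)!=\Big(1-\frac{3}{2n}\Big)n!.$$

These are the greedy vectors, in the sense of Edmonds and Shapley [13], of a supermodular function given in Appendix A. For any choice of $a_1,\dots,a_k\in\Lambda$, we call

$$\sum_{c\in K}a_c^Tx_c\ \ge\ \sum_{e\in E_n}y_e\tag{5}$$

a *permutation inequality*.

**Theorem 3.** *For $n\ge3$, permutation inequalities are valid for $P^{xy}(K_n,k)$. They define facets whenever every member of $\Lambda$ occurs as a column.*

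**Proof.** See Appendix A. □

**Example.** Let $n=k=3$. After using (1) and renumbering the clusters, we obtain

$$y_{12}+y_{13}+y_{23}\le1+2(x_{11}+x_{22}+x_{33}).$$

This cuts off the half-integral point that is familiar from multiway cut relaxations, and we claim no novelty for this smallest case. For $n=4$, the theorem already gives a facet with 15 distinct columns.

By Lemma 1, these facets remain facets in any graph that contains the clique. On a given clique, separation is easy. For each choice of $h$, one minimises $p^Tx^*_c$ over $p\in\Lambda$ separately for each cluster, by trying each value of $p_h$ and sorting the other nodes.

**Corollary 1.** *For $G=K_n$, each of the following equals $(1+O(1/n))\,n!$:*

- *the largest number of distinct columns in a non-trivial facet, over all $k$;*
- *the threshold $k_{\rm clone}(K_n)$;*
- *the growth rate $\lambda(K_n)$.*

**Proof.** The upper bounds are in Theorems 1 and 2. For $k=|\Lambda|$, Theorem 3 gives a facet whose columns are all distinct, and such a facet is not cloned. For larger $k$, different surjections $K\to\Lambda$ give different facets, since no non-zero translation maps $\Lambda$ to itself. Hence $\lambda(K_n)\ge|\Lambda|$. □

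### 4.2 Facets with very large coefficients

Deleting a cluster does not change $b$. So, by Theorem 1(b), all patterns of edge coefficients have appeared by the time that $k=(n+2)2^n$. The standard determinant bound then limits their size.

**Lemma 3.** *For every $k$ and every non-trivial facet of $P^{xy}(G,k)$, the vector $b$ is a multiple of an integer vector whose entries have absolute value at most $n^{\,n(k_{\rm lift}(G)+n/2)}$.*

**Proof.** By deleting clusters, we may assume that $k\le k_{\rm lift}(G)$. Eliminate the variables of cluster $k$ by means of (1). The polytope becomes full-dimensional, of dimension $D=n(k-1)+m\le n(k+n/2)$.

Form a matrix whose rows are $D$ affinely independent roots, each with a 1 appended. Up to signs and scaling, the coefficients of the facet are the $D\times D$ minors of this matrix. Each row has at most $n+m+1\le n^2$ ones, so Hadamard's inequality bounds the minors by $n^D$. □

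General 0-1 polytopes can have facet coefficients that are exponential in the dimension [1]. We show that this occurs here with exponentially many clusters, even in a sparse graph.

Let $H_n$ have node set $\{h,h'\}\cup U$, where $U=\{1,\dots,n-2\}$. Its edges join both $h$ and $h'$ to every node of $U$, and it also has the edges $\{1,2\}$ and $\{1,3\}$. It is planar and has $2n-2$ edges.

**Theorem 4.** *Let $n\ge7$, let $N=\lfloor(2^{n-5}-1)/3\rfloor$, and let $G$ be any graph on $n$ nodes that contains $H_n$. Then, for some $k<2^n$, the polytope $P^{xy}(G,k)$ has a facet with*

$$b_{13}=2^N\,b_{12}\neq0.$$

**Proof.** See Appendix B. □

**Corollary 2.** *For every such graph, and in particular for $H_n$ and $K_n$,*

$$\frac{N}{n\log_2n}-\frac n2\ \le\ k_{\rm lift}(G)\ \le\ (n+2)2^n.$$

*The largest ratio between the absolute values of two non-zero edge coefficients of a facet, over all $k$, lies between $2^N$ and $n^{\,n(n+3)2^n}$.*

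**Proof.** Combine Theorem 1(b), Lemma 3 and Theorem 4. □

The edge-only polytope of a graph on $n$ nodes has dimension at most $\binom n2$ for every $k$. The same determinant argument bounds the corresponding ratios there by $2^{O(n^2\log n)}$. So the dummy nodes give rise to patterns of edge coefficients that occur in no facet of the edge-only polytope of $G$.

## 5 Concluding Remarks

For a fixed graph, one finite list describes the node-and-edge polytope for all $k$ at once. For the complete graph, however, this list involves nearly $n!$ kinds of cluster and doubly exponential coefficients. These results are structural, and we have not tested the permutation inequalities computationally.

Three questions remain open. The first is to close the polynomial gap in Corollary 2. The second is to find the exact value of $\lambda(K_n)$, which lies between $n!-\frac32(n-1)!$ and $n!$ for $n\ge3$. The third is to write down the list for small supports, such as triangles and short cycles. By Lemma 1, that would give all non-trivial facets on those supports, in every graph and for every $k$.

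## A Proof of Theorem 3

Write $V=V_n$. Let $s(\{h\})=1$, let $s(V\setminus\{h\})=-1$, and let $s(B)=0$ for all other sets. Put $f(B)=\binom{|B|}2+s(B)$.

**Validity.** We first check that $p(B)\ge f(B)$ for all $p\in\Lambda$ and all $B\subseteq V$.

- For type 1, we have $p(B)\ge\binom{|B|}2$ and $p_h\ge1$, which suffices.
- For type 2 with $h\notin B$, the $|B|$ smallest entries sum to exactly $f(B)$.
- For type 2 with $h\in B\ne V$, we have $p(B)\ge n+\binom{|B|-1}2\ge\binom{|B|}2+1$.
- For type 2 with $B=V$, we have $p(V)=\binom n2$.

The slack of a solution in (5) is the sum over its blocks of $a_c(B)-\binom{|B|}2$, where $c$ is the cluster of $B$. This is at least the sum of $s(B)$ over the blocks. That sum is non-negative, because if $V\setminus\{h\}$ is a block, then so is $\{h\}$.

**Roots.** From now on, assume that every member of $\Lambda$ occurs as a column. Call $B$ *tight* for $p$ if $p(B)=f(B)$, and tight for a cluster if it is tight for its column.

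If the nodes are sorted by non-decreasing $p_v$, then every initial segment is tight for $p$. So each column has $n$ tight sets with linearly independent incidence vectors.

Also, every non-empty $B$ is tight for some column. If $h\notin B$, take a type 2 vector with $B$ as an initial segment. If $h\in B$, take a type 1 vector with $p_h=1$, and with $B$ as an initial segment when $|B|\ge2$.

Call a partition of $V$ *balanced* if $s$ sums to zero over its blocks. This is the case if $\{h\}$ is not a block, or if the partition is $\{\{h\},V\setminus\{h\}\}$.

Given a balanced partition, send each block to any cluster for which it is tight. The left-hand side of (5) then equals $\sum_B\binom{|B|}2$. If two blocks were sent to the same cluster, the right-hand side would be larger than this, contradicting validity. So the chosen clusters are distinct, and we have a root.

**The facet property.** Suppose that all roots satisfy $\sum_c\alpha_c^Tx_c+\beta^Ty=\delta$. Every non-empty $B$ is a block of a balanced partition, namely $\{B,V\setminus B\}$, or $\{V\}$ if $B=V$. Hence $\alpha_c(B)$ has the same value $\tau(B)$ for all clusters $c$ for which $B$ is tight.

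Put $\tau(\emptyset)=0$ and $\rho(B)=\tau(B)+\beta(E(B))$. Then $\rho$ sums to $\delta$ over the blocks of every balanced partition. By adding multiples of the equations (1), we can arrange that $\rho(\{v\})=0$ for all $v\ne h$, and that $\delta=0$. Let $\theta=\rho(\{h\})$.

- If $h\in B$ and $|B|\ge2$, the partition into $B$ and singletons gives $\rho(B)=0$.
- If $B$ is a non-empty proper subset of $V\setminus\{h\}$, the partition $\{B,V\setminus B\}$ then gives $\rho(B)=0$.
- The partition $\{\{h\},V\setminus\{h\}\}$ gives $\rho(V\setminus\{h\})=-\theta$.

Thus $\rho=\theta s$.

Now let $u,v\notin S$, and suppose that $S$, $S\cup\{u\}$, $S\cup\{v\}$ and $S\cup\{u,v\}$ are all tight for one cluster $c$. On these four sets, $\tau$ agrees with the additive function $\alpha_c(\cdot)$. Therefore

$$\beta_{uv}=\theta\big[s(S\cup\{u,v\})-s(S\cup\{u\})-s(S\cup\{v\})+s(S)\big].$$

For an edge $\{h,v\}$, take $S=\emptyset$ and a type 1 column with $p_v=0$ and $p_h=1$. For an edge $\{u,v\}$ that avoids $h$, take $S=V\setminus\{h,u,v\}$ and a type 2 column with $p_u=p_v=n-3$. In both cases the bracket equals $-1$.

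So $\beta_e=-\theta$ for every edge, and hence $\tau=\theta f$. Each column has $n$ independent tight sets, so $\alpha_c=\theta a_c$ for all $c$. The equation is therefore $\theta$ times (5), read as an equation. □

## B Proof of Theorem 4

We first construct faces whose equations encode prescribed relations on the subsets of $U$. We then choose relations that double a number $N$ times.

An *interval* is a family $[S,T]=\{X:S\subseteq X\subseteq T\}$ of subsets of $U$. A *square* with *directions* $u,v$ is an interval $Q=[S,S\cup\{u,v\}]$, where $u,v\notin S$ are distinct. For a function $\phi$ on the subsets of $U$, put

$$\Delta_Q\phi=\phi(S\cup\{u,v\})-\phi(S\cup\{u\})-\phi(S\cup\{v\})+\phi(S).$$

A function is *affine* if it has the form $X\mapsto\eta+p(X)$. Note that $\phi$ agrees with an affine function on $Q$ if and only if $\Delta_Q\phi=0$.

**Lemma 4.** *Let $G$ be as in Theorem 4. Let $\mathcal Q$ and $\mathcal Q'$ be families of squares, such that the directions of each square in $\mathcal Q'$ form an edge of $G$. Put $k=2^{n-1}+|\mathcal Q|+|\mathcal Q'|$. Then $P^{xy}(G,k)$ has a non-empty face $F$ with the following property. A vector $\beta\in\mathbb R^E$ is the $y$-part of an equation valid on $F$ if and only if some function $\phi$ satisfies*

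$$\Delta_Q\phi=0\quad(Q\in\mathcal Q),\qquad\Delta_Q\phi=2\beta_{uv}\quad(Q\in\mathcal Q'\text{ with directions }u,v).\tag{6}$$

**Proof.** We use two disjoint sets of clusters, $\mathcal C$ and $\mathcal C'$. Each cluster $c$ is associated with an interval $I_c=[S_c,T_c]$. The set $\mathcal C$ has one cluster for each square in $\mathcal Q$ and one for each one-element interval. The set $\mathcal C'$ is defined in the same way from $\mathcal Q'$. We pass to a face three times.

First, set $x_{hc}=0$ for $c\in\mathcal C'$ and $x_{h'c}=0$ for $c\in\mathcal C$. Now $h$ and $h'$ lie in different clusters, so $y_{hu}+y_{h'u}\le1$ is valid for all $u\in U$.

Second, impose these inequalities as equations. The remaining solutions are the triples $(c,c',X)$ with $c\in\mathcal C$, $c'\in\mathcal C'$ and $X\subseteq U$. Here $X\cup\{h\}$ lies in cluster $c$, and all other nodes lie in cluster $c'$. On this face, $0\le x_{uc}\le x_{hc}$ and $0\le x_{uc'}\le x_{h'c'}$ are valid for all $u\in U$, $c\in\mathcal C$ and $c'\in\mathcal C'$.

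Third, for all such $c$ and $c'$, impose

$$x_{uc}=x_{hc}\ \ (u\in S_c),\qquad x_{uc}=0\ \ (u\in U\setminus T_c),$$

$$x_{uc'}=0\ \ (u\in S_{c'}),\qquad x_{uc'}=x_{h'c'}\ \ (u\in U\setminus T_{c'}).$$

The vertices of the resulting face $F$ are the triples with $X\in I_c\cap I_{c'}$.

At such a triple, $\beta^Ty$ equals

$$q(X)=\beta\big(E(X\cup\{h\})\big)+\beta\big(E((U\setminus X)\cup\{h'\})\big).$$

For a square $Q$ whose directions form an edge $\{u,v\}$, we have $\Delta_Qq=2\beta_{uv}$. The $x$-part of an equation equals $\ell_c(X)+\ell_{c'}(X)$, where

$$\ell_c(X)=\alpha_c(X\cup\{h\}),\qquad \ell_{c'}(X)=\alpha_{c'}((U\setminus X)\cup\{h'\}).$$

As $\alpha$ varies, these are arbitrary affine functions, one for each cluster. The equation holds on $F$, with right-hand side $\delta$, exactly when

$$\ell_c(X)+\ell_{c'}(X)+q(X)=\delta\qquad(c\in\mathcal C,\ c'\in\mathcal C',\ X\in I_c\cap I_{c'}).\tag{7}$$

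Suppose that (7) holds. Every $X$ lies in some $I_{c'}$, so $-\ell_c(X)$ has the same value $\phi(X)$ for all $c\in\mathcal C$ with $X\in I_c$. This defines $\phi$ everywhere. Then $\ell_c=-\phi$ on $I_c$, and $\ell_{c'}=\delta+\phi-q$ on $I_{c'}$. These functions are affine, which gives (6).

Conversely, suppose that (6) holds. Then the same two formulae, with $\delta=0$, define affine functions on the intervals. Any affine extensions of them satisfy (7). □

**The doubling construction.** Identify a subset of $U$ with a pair $(z,g)$. Here $z\in\{0,1\}^3$ records nodes 1, 2 and 3, and $g\in\{0,1\}^{n-5}$ records the others. Since $3N+1\le2^{n-5}$, a Gray code supplies distinct vectors $g_0,\dots,g_{3N}$ in which consecutive terms differ in one coordinate.

Write $\phi_j(z)=\phi(z,g_j)$. Let $\chi_w$ be the indicator function of a vertex $w$ of the 3-cube, and let $\equiv$ denote equality of functions on the 3-cube up to an affine function.

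For $j\ge1$, define a vertex $w_j$ of the 3-cube and a two-dimensional face $W_j$ containing it, with period six:

| $j \bmod 6$ | 1 | 2 | 3 | 4 | 5 | 0 |
|---|---|---|---|---|---|---|
| $w_j$ | 011 | 101 | 110 | 100 | 010 | 001 |
| $W_j$ | $z_1=0$ | $z_2=0$ | $z_3=0$ | $z_1=1$ | $z_2=1$ | $z_3=1$ |

Let $\mathcal Q$ consist of the following squares:

- (i) $\{z_i=1\}\times\{g_0\}$, for $i=1,2,3$;
- (ii) $e\times\{g_{j-1},g_j\}$, for $1\le j\le3N$ and each of the nine edges $e$ of the 3-cube that avoid $w_j$;
- (iii) $W_j\times\{g_j\}$, for $1\le j\le3N$.

We now solve the relations $\Delta_Q\phi=0$ for $Q\in\mathcal Q$.

The relations (i) hold if and only if $\phi_0\equiv\theta\chi_{000}$ for some real $\theta$. To see this, subtract the affine function that agrees with $\phi_0$ at $111$ and its three neighbours. The relations then say that the remainder vanishes at $100$, $010$ and $001$.

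The 3-cube with one vertex removed is connected. So the relations (ii) say that $\phi_j-\phi_{j-1}$ is constant away from $w_j$. Let $M_j$ be the linear map that resets the value at $w_j$ so as to make a function affine on $W_j$. Then (ii) and (iii) together say that $\phi_j-M_j\phi_{j-1}$ is constant. In particular, every value of $\theta$ extends to a solution $\phi$.

Each $M_j$ fixes affine functions. Applied in turn to $\chi_{000}$, the maps $M_1$, $M_2$ and $M_3$ put the value $-1$ at $011$, $101$ and $110$. Thus

$$M_3M_2M_1\chi_{000}=1-z_1-z_2-z_3+2\chi_{111}\equiv2\chi_{111}.$$

By symmetry, $M_6M_5M_4\chi_{111}\equiv2\chi_{000}$. It follows that

$$\phi_{3N}\equiv2^N\theta\,\chi_{w},$$

where $w=000$ if $N$ is even and $w=111$ if $N$ is odd.

Let $\mathcal Q'$ consist of two squares. The first is $\{z_3=0\}\times\{g_0\}$, which has directions 1 and 2. The second is $W\times\{g_{3N}\}$, where $W$ is the face with directions 1 and 3 that contains $w$. The values of $\Delta_Q\phi$ on these two squares are $\theta$ and $2^N\theta$. Hence (6) has a solution if and only if $\beta_{13}=2^N\beta_{12}$.

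**Conclusion.** Apply Lemma 4, with $k=2^{n-1}+30N+5<2^n$. The $y$-parts of the equations valid on $F$ are exactly the vectors $\beta$ with $\beta_{13}=2^N\beta_{12}$.

These equations are spanned by (1) and the facet-defining inequalities that are tight on $F$. Some of the equations have $\beta_{12}\ne0$, so one of those facets has $b_{12}\ne0$. That facet itself gives an equation valid on $F$, and therefore $b_{13}=2^Nb_{12}$. □
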